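\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\newcommand{\tg}{\texttt{textGrain}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\cW}{\mathcal W}
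\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\blk}{\mathrm{blk}}

\title{A short proof of the detection boundary for \tg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \tg\ watermark ties each generated token to a table of keyed Gumbel variables by solving an optimal transport problem under an entropy budget. Bhattacharyya and Bonnerjee recently announced its minimax detection boundary under human edits. Suppose that a fraction $n^{-p}$ of the watermark survives, the token uncertainty is $n^{-q}$, the entropy fraction is $n^{-r}$, and the number of columns is fixed. Then the boundary is $2p+2q+r=1$, and a sum test attains it. We give a short, self-contained proof of this theorem in its full generality, without solving the transport problem. First, one covariance identity for the doubly centered table bounds the signal of a token from both sides. Second, two second-moment calculations turn these bounds into the boundary, in a form valid at every text length. Finally, a monotonicity argument extends the conclusion to every nonconstant, nondecreasing, square-integrable score, including the one used by the \tg\ detector.
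\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark makes the output of a language model depend on a secret key, so that anyone holding the key can test where a text came from \citep{kirchenbauer2023,aaronson2023,dathathri2024}. In \tg\ \citep{textgrain2026}, this dependence is the solution of a transport problem that may spend a prescribed fraction of the sampling entropy. \citet{bb2026} identified how much editing such a watermark tolerates, and deferred their proofs to an extended version. The purpose of this paper is to prove their main theorem as simply as possible.

We first recall the scheme. The vocabulary $\cW$ has a fixed size $V\ge2$. A next-token distribution (NTP) $P$ has entropy $H(P)$ and uncertainty $\Delta(P)=1-\max_wP_w$. A partition $g:\cW\to[B]$ groups the tokens into blocks of mass $P_b^\blk=\sum_{w:g(w)=b}P_w$. The key also supplies a $B\times m$ table $Z$ of independent standard Gumbel variables, with distribution function $F_G$, and a uniform column $J\in[m]$.

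Let $\Pi$ be the set of couplings of $P^\blk$ with $\Unif([m])$, and let $\mu_{bj}=P_b^\blk/m$ be the independent coupling. For an entropy fraction $\beta\in[0,1]$, the scheme selects
\begin{equation}\label{eq:transport}
 \pi^*(Z)\in\operatorname*{arg\,max}\Bigl\{\sum_{b,j}\pi_{bj}Z_{bj}:\ \pi\in\Pi,\ \KL(\pi\|\mu)\le\beta H(P)\Bigr\}.
\end{equation}
Any measurable choice of maximizer is allowed. The original definition standardizes $Z$ first, which leaves the maximizers unchanged. Given $J=j$, the scheme draws block $b$ with probability $m\pi^*_{bj}$, and then a token $W$ from $P$ conditioned on that block. At position $t$ the detector computes a pivot $Y_t$, and over $n$ positions it forms a sum:
\[
 Y_t=F_G(Z_{t,g_t(W_t),J_t}),\qquad T_n^{\tg}=-\sum_{t=1}^n\log(1-Y_t).
\]

Let $f_{1,t}$ be the density of a watermarked pivot given the history $\cF_{t-1}$. In the editing model of \citet{li2024robust}, a position keeps its watermark with probability $\varepsilon_n$, and the hypotheses are
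\begin{equation}\label{eq:mixture}
\begin{split}
 H_0&:\ Y_t\mid\cF_{t-1}\sim\Unif(0,1)\ \text{ for all }t\le n,\\
 H_1&:\ Y_t\mid\cF_{t-1}\text{ has density }1+\varepsilon_n(f_{1,t}-1)\ \text{ for all }t\le n.
\end{split}
\end{equation}
For $\varepsilon_n\asymp n^{-p}$, $\Delta(P_t)\asymp n^{-q}$, fixed $m\ge2$ and entropy fractions bounded away from zero, the result reads as follows.

\begin{infthm}[\citealp{bb2026}]\label{thm:informal}
If $p+q>1/2$, every test based on the pivots is asymptotically powerless. If $p+q<1/2$, thresholding $T_n^{\tg}$ makes both error probabilities vanish.
\end{infthm}

The obstacle to a proof is that $f_{1,t}$ is defined through a random convex program with no closed-form solution in general. Its entropy constraint may be binding for some tables and slack for others.

\paragraph{Our Contributions.} The theorem and its rate are due to \citet{bb2026}. We contribute the proof, together with explicit per-token constants. Table~\ref{tab:map} matches our statements with theirs.
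\begin{itemize}
\item \textbf{Feasibility bounds the signal from above.} A coupling differs from $\mu$ by a table with zero row and column sums. It therefore sees only the doubly centered part of the scores, and Cauchy--Schwarz bounds the information in a pivot.
\item \textbf{One competitor bounds it from below.} Tilting $\mu$ by the doubly centered table $F_G(Z)$ gives a feasible coupling whose gain already has the right order. The maximizer does at least as well.
\item \textbf{Monotonicity handles all scores at once.} Raising an entry of $Z$ cannot lower the mass placed on it. This transfers the lower bound to every nonconstant nondecreasing score, and hence to $T_n^{\tg}$.
\end{itemize}

The first two points suffice for the minimax boundary. The argument uses no Lagrange multipliers, no uniqueness or regularity of the maximizer, and no limit theorem. It makes no case distinction on the budget, the partition or the size of $\Delta(P)$. We know of no earlier public proof and have not seen the unpublished one of \citet{bb2026}, so we cannot offer a line-by-line comparison. Appendix~\ref{app:literature} credits the ideas that we borrow.

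\begin{table}[h]
\centering\small
\caption{\small Results of \citet{bb2026} proved in this paper.}\label{tab:map}
\begin{tabular}{@{}lll@{}}
\toprule
Their statement & Our statement & Proof\\
\midrule
Theorem 2.4 (detection boundary; the main theorem) & Theorem~\ref{thm:boundary} & Appendices~\ref{app:token} and~\ref{app:boundary}\\
Corollary 2.5 (phase diagram) & Corollary~\ref{cor:phase} & Appendix~\ref{app:boundary}\\
Theorem 2.2 (signal of one token) & Theorem~\ref{thm:scores} & Appendix~\ref{app:scores}\\
Theorem 3.1 (sum tests) & Theorem~\ref{thm:sums} & Appendix~\ref{app:sums}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
Integrals without limits and the space $L^2$ refer to Lebesgue measure on $(0,1)$. For a density $f$ on $(0,1)$ we put $\chi^2(f)=\int(f-1)^2$. The subscripts $0$ and $1$ mark the null and an alternative, and $\Pp_1^Y$ is the law of $(Y_1,\dots,Y_n)$ under $\Pp_1$. For $h\in L^2$ we put $\sigma_h^2=\Var_0h(Y)$. The binary entropy is $\mathbb H(x)=-x\log x-(1-x)\log(1-x)$. The Gumbel quantile function is $\zeta(y)=-\log(-\log y)$; it belongs to $L^2$, with $\sigma_\zeta^2=1.64\ldots$. Subscripts on $\asymp$ list what the implied constants may depend on.

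\section{The detection boundary}\label{sec:boundary}

We fix the model in \S\ref{sec:prelim}. In \S\ref{sec:guarantees} we state the estimate for one token and the boundary that follows from it.

\subsection{Preliminaries: the model and the minimax risk}\label{sec:prelim}

The assumptions and the class of alternatives are those of \citet{bb2026}. The $\sigma$-field $\cF_t$ records the text and the keyed variables up to position $t$, and in particular $Y_1,\dots,Y_t$.

\begin{assumption}\label{ass:fresh}
The pair $(P_t,\beta_t)$ is determined by $\cF_{t-1}$. Given $\cF_{t-1}$, the partition $g_t$, the Gumbel table $Z_t$ and the uniform column $J_t$ are fresh independent draws.
\end{assumption}

\begin{assumption}\label{ass:partition}
For some $\vartheta>0$, all $t$ and all tokens $w\ne v$, we have $\Pp\{g_t(w)\ne g_t(v)\mid\cF_{t-1}\}\ge\vartheta$ almost surely.
\end{assumption}

\begin{definition}[Alternatives and minimax risk]\label{def:class}
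The class $\cH_{1,n}=\cH_{1,n}(\Delta_n,\beta_n)$, assumed nonempty, consists of the alternatives in \eqref{eq:mixture} that obey both assumptions and have $\Delta(P_t)\in[\Delta_n,2\Delta_n]$ and $\beta_t\in[\beta_n,2\beta_n]$ for all $t$. Its minimax risk is
\[
 R_n^Y=\inf_{\phi:[0,1]^n\to[0,1]}\Bigl\{\E_0\phi+\sup_{\Pp_1\in\cH_{1,n}}\E_1(1-\phi)\Bigr\}.
\]
\end{definition}

Thus a test sees the pivots only, while the NTPs, the budgets and the partition laws may all depend on the past. The factor $2$ in the definition could be any constant.

\subsection{Theoretical guarantees: from one token to the whole text}\label{sec:guarantees}

Fix $P$, $\beta$ and $g$. Given $Z$, the selected cell $(g(W),J)$ has law $\pi^*(Z)$. The pivot therefore has density
\begin{equation}\label{eq:density}
 f_g(y)=\sum_{b,j}\E\bigl[\pi^*_{bj}(Z)\mid Z_{bj}=\zeta(y)\bigr],
\end{equation}
where conditioning means fixing one entry and integrating out the others. Since $\pi^*_{bj}\le P_b^\blk$, we have $f_g\le m$. Write $f=\E_gf_g$ for the average over a random partition, and set
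\[
 \rho=\rho(P,\beta)=\sqrt{\Delta(P)\min\{\Delta(P),\beta H(P)\}}.
\]

\begin{proposition}[Signal of one token]\label{prop:token}
Let $m\ge2$, and suppose that $\Pp\{g(w)\ne g(v)\}\ge\vartheta$ for all $w\ne v$. Then, for every $P$ and $\beta$,
\[
 \textup{(a)}\quad\chi^2(f)\le4m\rho^2,\qquad\qquad
 \textup{(b)}\quad\int\zeta\,(f-1)\ge\frac{\vartheta\rho}{12}.
\]
\end{proposition}

\begin{remark}[Proof strategy]
Write a coupling as $\pi_{bj}=\mu_{bj}(1+X_{bj})$. The marginal constraints say that $X$ is doubly centered. Nonnegativity and the budget confine its squared norm to order $\min\{\Delta(P),\beta H(P)\}$. The doubly centered part of an i.i.d.\ table has mean squared norm of order $\Delta(P)$. The product of these two quantities is $\rho^2$. Part (a) is Cauchy--Schwarz, and part (b) comes from choosing $X$ parallel to a doubly centered table.
\end{remark}

Under Assumptions~\ref{ass:fresh} and~\ref{ass:partition}, the proposition applies almost surely to $f_{1,t}$, with $\rho=\rho(P_t,\beta_t)$. Editing multiplies $f_{1,t}-1$ by $\varepsilon_n$, so the information in the whole text is measured by
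\[
 I_n=n\varepsilon_n^2\rho_n^2,\qquad\text{where }\rho_n^2=\Delta_n\min\{\Delta_n,\beta_n\mathbb H(\Delta_n)\}.
\]

\begin{theorem}[Detection boundary]\label{thm:boundary}
Fix $m\ge2$. There is a constant $C=C(m,\vartheta,V)$ such that, for every $n$,
\begin{equation}\label{eq:main}
 \frac1{1+e^{CI_n}}\le R_n^Y\le\frac C{I_n},\qquad
 0\le1-R_n^Y\le\sup_{\Pp_1\in\cH_{1,n}}\TV(\Pp_0,\Pp_1^Y)\le\frac12\sqrt{e^{CI_n}-1}.
\end{equation}
In particular:
\begin{itemize}
\item a bounded sequence $I_n$ forces $\liminf_nR_n^Y>0$;
\item $I_n\to0$ forces $\sup_{\Pp_1\in\cH_{1,n}}\TV(\Pp_0,\Pp_1^Y)\to0$ and $R_n^Y\to1$;
\item $R_n^Y\to0$ is equivalent to $I_n\to\infty$.
\end{itemize}
\end{theorem}

For polynomial rates, it only remains to evaluate $I_n$.

\begin{corollary}[Phase diagram]\label{cor:phase}
In Theorem~\ref{thm:boundary}, let $\varepsilon_n\asymp n^{-p}$, $\Delta_n\asymp n^{-q}$ and $\beta_n\asymp n^{-r}$, with $p,q,r\ge0$.
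\begin{itemize}
\item For $2p+2q+r<1$, we have $R_n^Y\to0$.
\item For $2p+2q+r=1$, we have $R_n^Y\to0$ if $q,r>0$, and $\liminf_nR_n^Y>0$ otherwise.
\item For $2p+2q+r>1$, we have $\sup_{\Pp_1\in\cH_{1,n}}\TV(\Pp_0,\Pp_1^Y)\to0$ and $R_n^Y\to1$.
\end{itemize}
\end{corollary}

\section{Optimality of sum tests}\label{sec:sums}

The upper bound on $R_n^Y$ in \eqref{eq:main} is achieved by summing $\zeta(Y_t)$, the score that \eqref{eq:transport} maximizes. The statistic $T_n^{\tg}$ sums a different score. The next theorem shows that this changes the signal by at most a constant factor.

\begin{theorem}[Signal of a monotone score]\label{thm:scores}
In the setting of Proposition~\ref{prop:token}, $\vartheta^2\rho^2/240\le\chi^2(f)\le4m\rho^2$. Moreover, every nondecreasing $h\in L^2$ with $\sigma_h>0$ satisfies
\[
 \int h\,(f-1)\asymp_{m,\vartheta,h}\rho.
\]
Under Assumptions~\ref{ass:fresh} and~\ref{ass:partition}, the same holds almost surely for $f_{1,t}$, with $\rho=\rho(P_t,\beta_t)$.
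\end{theorem}

None of these constants depends on the vocabulary size or the number of blocks. Summing over positions gives the following guarantee.

\begin{theorem}[Sum tests attain the boundary]\label{thm:sums}
Fix $m\ge2$. Call the type I error of a test plus its largest type II error over $\cH_{1,n}$ its total error.
\begin{itemize}
\item[(a)] Let $h$ be as in Theorem~\ref{thm:scores}, and let $a_n\to\infty$ with $a_n=o(\sqrt{I_n})$. Rejecting when $\sum_th(Y_t)>n\int h+\sigma_h\sqrt n\,a_n$ has total error $O_{m,\vartheta,V,h}(a_n^{-2}+I_n^{-1})$, which tends to zero.
\item[(b)] Let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(I_n)$. Rejecting when $T_n^{\tg}$ exceeds the $(1-\alpha_n)$-quantile $c_{n,\alpha_n}$ of $\operatorname{Gamma}(n,1)$ has total error tending to zero.
\end{itemize}
\end{theorem}

\citet{bb2026} state (b) for $\alpha_n=\alpha_0/\log(n+e)$ with $\alpha_0\in(0,1)$, in which case the condition reads $I_n/\log\log(n+e)\to\infty$. By \eqref{eq:poly} below, this holds wherever Corollary~\ref{cor:phase} gives $R_n^Y\to0$. Taking $r=0$ yields Informal Theorem~\ref{thm:informal}.

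\section{Discussion}\label{sec:discussion}

The proof uses little about the Gumbel law: only that its quantile function is strictly increasing and square integrable. The same boundary therefore holds, with other constants, for fresh i.i.d.\ tables from any atomless law of finite variance.

The proof also tracks the number of columns. Inequalities \eqref{eq:capacity} and \eqref{eq:cs} below give $\chi^2(f)\le2\Delta(P)\min\{m\Delta(P),B-1\}$ for every budget. For fixed $B$ and $m\asymp n^s$, the bound \eqref{eq:second} then holds with $n^{1-2p-2q+\min(s,q)}$ in place of $I_n$. This yields the two impossibility statements for growing columns in Theorem 2.8(b) of \citet{bb2026}. We do not treat their other results on growing columns, exponential efficiency or adaptive testing.

\section*{AI usage statement}
This paper, including its proofs, was written by an AI model. The proofs have not been refereed or formally verified.

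\clearpage
\appendix
\begin{center}\Large Appendix\end{center}

Appendix~\ref{app:literature} discusses earlier work. Appendix~\ref{app:main} proves the main theorem, and Appendix~\ref{app:monotone} treats general sum tests. The proofs invoke no result from the watermarking literature.

\section{Related Literature}\label{app:literature}

On the side of detection, testing through pivots was formalized by \citet{li2024framework}. Building on \citet{donoho2004}, \citet{li2024robust} introduced the mixture model for edits and found the boundary $2p+q=1$ for Gumbel-max, whose pivot law is explicit. \citet[Proposition D.4]{textgrain2026} use Pinsker's inequality to bound power in terms of the accumulated entropy loss. The boundary for pivots needs a further factor of $\Delta(P)$, which \eqref{eq:cs} supplies.

The closest work is \citet{bb2026}. Besides the statements in Table~\ref{tab:map}, we take from it the outer plan of bounding the $\chi^2$-divergence of one token, accumulating it over positions, and using a Chebyshev threshold. That paper also asserts, without proof, that the pivot density is bounded and nondecreasing.

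On the side of design, \citet{tsur2025} identify the mean shift of a score with the value of a transport problem, which is the starting point of Proposition~\ref{prop:token}(b). Tilting an NTP linearly by centered scores, with a gain governed by the collision probability, is familiar from a single layer of tournament sampling \citep{dathathri2024}; see also the $\chi^2$ watermark of \citet{gloaguen2026}. Our competitor is such a tilt, centered in both directions so that it preserves both marginals.

The remaining tools are classical. Double centering extracts the interaction term of the two-way analysis of variance, or of the decomposition of \citet{hoeffding1948}. For comparisons of $\KL$ and $\chi^2$ under a bounded likelihood ratio, see \citet{sason2016}. For the second-moment method in testing, see \citet{ingster2003}. Appendix~\ref{app:scores} uses the usual argument for monotonicity of subgradients \citep{rockafellar1970} and the identity behind Chebyshev's integral inequality.

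\section{Proof of the detection boundary}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:token}}\label{app:token}

Fix $g$, and write $\Delta=\Delta(P)$ and $\kappa=\beta H(P)$. Let $b_0$ be the block of a most likely token, so that the other blocks have total mass at most $\Delta$. Rows with $P_b^\blk=0$ vanish in every coupling, and we omit them. The entries $U_{bj}=F_G(Z_{bj})$ are independent and uniform. We write $h(U)$ for the table $(h(U_{bj}))$; in particular $Z=\zeta(U)$.

\paragraph{The projection.} Give tables the inner product $\langle A,A'\rangle=\sum_{b,j}\mu_{bj}A_{bj}A'_{bj}$, with norm $\|\cdot\|$. Let $\cS$ be the space of tables whose $\mu$-weighted row and column sums all vanish. It is the orthogonal complement of the additive tables $(x_b+y_j)$. The orthogonal projection onto $\cS$ is double centering,
\begin{equation}\label{eq:center}
 A^\circ_{bj}=A_{bj}-\frac1m\sum_kA_{bk}-\sum_cP_c^\blk A_{cj}+\sum_{c,k}\mu_{ck}A_{ck},
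\end{equation}
because $A^\circ\in\cS$ and $A-A^\circ$ is additive.

Let $h_1,h_2\in L^2$. The entry $h_1(U)^\circ_{bj}$ has mean zero. It is a linear combination of independent variables in which $h_1(U_{bj})$ has coefficient $(1-1/m)(1-P_b^\blk)$, and only this term is correlated with $h_2(U_{bj})$. Summing with the weights $\mu_{bj}$ gives
\begin{equation}\label{eq:identity}
 \E\langle h_1(U)^\circ,h_2(U)\rangle=\tau_g\Cov_0\bigl(h_1(Y),h_2(Y)\bigr),\qquad
 \tau_g=\Bigl(1-\frac1m\Bigr)\Bigl(1-\sum_b(P_b^\blk)^2\Bigr).
\end{equation}
The last factor equals $\sum_{w\ne v}P_wP_v\ind\{g(w)\ne g(v)\}$. Since $(1-\Delta)^2\le\sum_wP_w^2\le1-\Delta$, we have $\Delta\le\sum_{w\ne v}P_wP_v\le2\Delta$. Hence
\begin{equation}\label{eq:tau}
 \tau_g\le2\Delta,\qquad\E_g\tau_g\ge\vartheta\Delta/2.
\end{equation}

\paragraph{The couplings.} The couplings are exactly the tables $\pi_{bj}=\mu_{bj}(1+X_{bj})$ with $X\in\cS$ and $X\ge-1$. An entry of $\pi$ is at most its row sum and at most its column sum, so $1+X_{bj}\le\min\{m,1/P_b^\blk\}$. Therefore
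\begin{equation}\label{eq:capacity}
 1+\|X\|^2=\sum_{b,j}\pi_{bj}(1+X_{bj})\le\sum_b\min\{mP_b^\blk,1\}\le1+m\Delta,
\end{equation}
where the term $b_0$ is bounded by $1$ and each other term by $mP_b^\blk$. We also have
\begin{equation}\label{eq:kl}
 \frac{\|X\|^2}{2m}\le\KL(\pi\|\mu)\le\|X\|^2.
\end{equation}
Indeed, $\KL(\pi\|\mu)=\sum_{b,j}\mu_{bj}\psi(X_{bj})$ with $\psi(x)=(1+x)\log(1+x)-x$. The inequality $\log(1+x)\le x$ gives $\psi(x)\le x^2$. Since $\psi(0)=\psi'(0)=0$ and $\psi''\ge1/m$ on $(-1,m-1]$, we have $\psi(x)\ge x^2/(2m)$ on $[-1,m-1]$.

Let $X^*$ correspond to $\pi^*(Z)$. By \eqref{eq:capacity} and \eqref{eq:kl}, $\|X^*\|^2\le2m\min\{\Delta,\kappa\}$. The selected cell has conditional law $\pi^*$, so every $h\in L^2$ satisfies
\begin{equation}\label{eq:shift}
 \int h\,(f_g-1)=\E\langle X^*,h(U)\rangle=\E\langle X^*,h(U)^\circ\rangle.
\end{equation}

\paragraph{Part (a).} Take the bounded function $h=f_g-1$ in \eqref{eq:shift}. The left side is $\chi^2(f_g)$, and \eqref{eq:identity} gives $\E\|h(U)^\circ\|^2=\tau_g\chi^2(f_g)$. By Cauchy--Schwarz, $\chi^2(f_g)^2\le\E\|X^*\|^2\,\tau_g\chi^2(f_g)$. Thus
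\begin{equation}\label{eq:cs}
 \chi^2(f_g)\le\tau_g\,\E\|X^*\|^2\le2\Delta\,\E\|X^*\|^2\le4m\rho^2.
\end{equation}
Jensen's inequality gives $\chi^2(f)\le\E_g\chi^2(f_g)\le4m\rho^2$.

\paragraph{Part (b).} If $\rho=0$, then $f=1$ almost everywhere by (a). Otherwise put
\[
 X=\eta\,U^\circ,\qquad\eta=\frac{\rho}{2\Delta}\le\frac12.
\]
By \eqref{eq:center}, $|U^\circ_{bj}|\le2$, so $X$ defines a coupling. To check the budget, subtract row $b_0$ of $U$ from every row. This does not change the projection, and it leaves a table with entries in $[-1,1]$ that vanishes on row $b_0$. Projection does not increase the norm, so $\|U^\circ\|^2\le\Delta$. By \eqref{eq:kl}, the divergence of the coupling is at most $\eta^2\Delta\le\kappa$.

The coupling is therefore feasible in \eqref{eq:transport} for every table, and $\langle X^*,Z\rangle\ge\eta\langle U^\circ,Z\rangle$. Taking expectations with \eqref{eq:shift} and \eqref{eq:identity}, we get
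\[
 \int\zeta\,(f_g-1)\ge\eta\,\tau_g\Cov_0\bigl(Y,\zeta(Y)\bigr)=\eta\,\tau_g\,\frac{\log2}2.
\]
The covariance follows from $\zeta(y)=\zeta(y^2)+\log2$, which gives $\int2y\,\zeta(y)\dd y=\int\zeta+\log2$. Averaging over $g$ with \eqref{eq:tau} yields $\int\zeta\,(f-1)\ge\vartheta\rho(\log2)/8\ge\vartheta\rho/12$. \qed

\subsection{Proofs of Theorem~\ref{thm:boundary} and Corollary~\ref{cor:phase}}\label{app:boundary}

Fix $\Pp_1\in\cH_{1,n}$. No constant below depends on this choice.

\paragraph{The scale.} Put $\ell(x)=x\log(e/x)$. For $0\le x\le1-1/V$ we have $x/V\le-(1-x)\log(1-x)\le x$, and so $\mathbb H(x)\asymp_V\ell(x)$. This range contains $\Delta(P_t)$, and hence $\Delta_n$. Separating a most likely token from the rest gives $0\le H(P)-\mathbb H(\Delta(P))\le\Delta(P)\log V$, so $H(P_t)\asymp_V\ell(\Delta(P_t))$. On $(0,1]$ the function $\ell$ increases and $\ell(x)/x$ decreases, so $\ell(\Delta_n)\le\ell(\Delta(P_t))\le2\ell(\Delta_n)$. Thus $H(P_t)\asymp_V\mathbb H(\Delta_n)$, and
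\begin{equation}\label{eq:scale}
 \rho(P_t,\beta_t)\asymp_V\rho_n.
\end{equation}

\paragraph{Lower bounds on the risk.} Given $Y_1,\dots,Y_{t-1}$, the pivot $Y_t$ has density
\[
 L_t=1+\varepsilon_n\E_1[f_{1,t}-1\mid Y_1,\dots,Y_{t-1}].
\]
Jensen's inequality, Proposition~\ref{prop:token}(a) and \eqref{eq:scale} give $\int L_t^2\le1+C\varepsilon_n^2\rho_n^2$. We set $L_t=1$ on the exceptional $\Pp_1$-null set of histories, so that this holds for every history. The likelihood ratio of $\Pp_1^Y$ to $\Pp_0$ is $L=\prod_tL_t(Y_t)$. Integrating out $Y_n,\dots,Y_1$ in turn gives
\begin{equation}\label{eq:second}
 \E_0L^2\le(1+C\varepsilon_n^2\rho_n^2)^n\le e^{CI_n}.
\end{equation}
Every test satisfies $\E_0\phi+\E_1(1-\phi)\ge\E_0\min\{1,L\}=1-\TV(\Pp_0,\Pp_1^Y)$. By Cauchy--Schwarz,
\begin{gather*}
 \TV(\Pp_0,\Pp_1^Y)=\tfrac12\E_0|L-1|\le\tfrac12\sqrt{\E_0L^2-1},\\
 1=(\E_0L)^2\le\E_0\min\{1,L\}\cdot\E_0\bigl[L\max\{1,L\}\bigr]\le\E_0\min\{1,L\}\cdot(1+\E_0L^2).
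\end{gather*}
A constant test shows that $R_n^Y\le1$. With \eqref{eq:second}, this proves all of \eqref{eq:main} except $R_n^Y\le C/I_n$.

\paragraph{Upper bound on the risk.} We may assume $I_n>0$. Let $h\in L^2$ have $\sigma_h>0$, and suppose that for some $c>0$,
\begin{equation}\label{eq:drift}
 \int h\,(f_{1,t}-1)\ge c\,\sigma_h\rho_n\quad\text{almost surely, for all }t.
\end{equation}
Put $S_n=\sum_t\bigl(h(Y_t)-\int h\bigr)/(\sigma_h\sqrt n)$. Under $\Pp_0$ it has mean $0$ and variance $1$. Under $\Pp_1$, the conditional means of its terms given the past add up to at least $c\sqrt n\,\varepsilon_n\rho_n=c\sqrt{I_n}$. What remains after subtracting them is a sum of $n$ martingale differences. Each has variance at most $m/n$, because the conditional density of $Y_t$ is at most $m$. For $0<a\le c\sqrt{I_n}/2$, Chebyshev's inequality gives
\begin{equation}\label{eq:errors}
 \Pp_0(S_n>a)\le\frac1{a^2},\qquad\Pp_1(S_n\le a)\le\frac{4m}{c^2I_n}.
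\end{equation}
By Proposition~\ref{prop:token}(b) and \eqref{eq:scale}, the score $h=\zeta$ satisfies \eqref{eq:drift} with $c=c(\vartheta,V)$. The choice $a=c\sqrt{I_n}/2$ gives $R_n^Y\le4(m+1)/(c^2I_n)$. Enlarging $C$ completes \eqref{eq:main}, and the three listed conclusions follow at once. \qed

\paragraph{The phase diagram.} Since $\mathbb H(\Delta_n)\asymp_V\ell(\Delta_n)$, for $n\ge2$ we have
\begin{equation}\label{eq:poly}
 I_n\asymp n^{1-2p-2q}\min\{1,n^{-r}\log(e/\Delta_n)\}\asymp
 \begin{cases}
  n^{1-2p-2q-r}\log n,&q,r>0,\\
  n^{1-2p-2q-r},&\min(q,r)=0.
 \end{cases}
\end{equation}
Corollary~\ref{cor:phase} now follows from Theorem~\ref{thm:boundary}. \qed

\section{Proofs for general sum tests}\label{app:monotone}

\subsection{Proof of Theorem~\ref{thm:scores}}\label{app:scores}

Cauchy--Schwarz gives $|\int h\,(f-1)|\le\sigma_h\sqrt{\chi^2(f)}$ for every $h\in L^2$. By Proposition~\ref{prop:token}(a), the shift is therefore at most $2\sigma_h\sqrt m\,\rho$ in absolute value. Taking $h=\zeta$ and using part (b) gives $\chi^2(f)\ge\vartheta^2\rho^2/(144\sigma_\zeta^2)\ge\vartheta^2\rho^2/240$. It remains to bound the shift from below when $\rho>0$.

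We first show that $f$ is nondecreasing. Let $Z'$ be obtained from $Z$ by raising the single entry $(b,j)$. The feasible set in \eqref{eq:transport} does not depend on the table, so $\pi^*(Z)$ and $\pi^*(Z')$ are feasible for both problems. Adding their two optimality inequalities gives
\[
 \bigl(\pi^*_{bj}(Z')-\pi^*_{bj}(Z)\bigr)(Z'_{bj}-Z_{bj})\ge0.
\]
Hence every term of \eqref{eq:density} is nondecreasing in $y$, and so is $f$.

By Proposition~\ref{prop:token}, the function $(f-1)/\rho$ then belongs to
\[
 \mathcal K=\Bigl\{\varphi\in L^2:\ \varphi\text{ is nondecreasing},\ \int\varphi=0,\ \int\varphi^2\le4m,\ \int\zeta\varphi\ge\frac\vartheta{12}\Bigr\}.
\]
This set depends only on $m$ and $\vartheta$. It is bounded and convex. It is also closed, since an $L^2$-convergent sequence has an almost everywhere convergent subsequence. A bounded, closed, convex subset of a Hilbert space is weakly compact, so $\varphi\mapsto\int h\varphi$ attains its minimum over $\mathcal K$ at some $\varphi_*$.

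The constraints $\int\varphi_*=0$ and $\int\zeta\varphi_*>0$ show that $\varphi_*$ is not constant, and neither is $h$. Therefore
\[
 2\int h\varphi_*=\iint\bigl(h(x)-h(y)\bigr)\bigl(\varphi_*(x)-\varphi_*(y)\bigr)\dd x\dd y>0,
\]
because the integrand is nonnegative, and is positive for $x$ near $1$ and $y$ near $0$. We conclude that $\int h\,(f-1)\ge\rho\int h\varphi_*$, where the positive number $\int h\varphi_*$ depends only on $m$, $\vartheta$ and $h$. The statement for $f_{1,t}$ follows by applying these bounds to $(P_t,\beta_t)$ and the conditional law of $g_t$. \qed

\subsection{Proof of Theorem~\ref{thm:sums}}\label{app:sums}

(a) By Theorem~\ref{thm:scores} and \eqref{eq:scale}, the score $h$ satisfies \eqref{eq:drift} with $c=c(m,\vartheta,V,h)$. For large $n$ we have $a_n\le c\sqrt{I_n}/2$, and \eqref{eq:errors} with $a=a_n$ gives the claim.

(b) Take $h(y)=-\log(1-y)$. Then $h(Y)$ is standard exponential under the null, and $S_n=(T_n^{\tg}-n)/\sqrt n$. For $0\le\lambda\le1/2$,
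\[
 \E_0e^{\lambda(h(Y)-1)}=\frac{e^{-\lambda}}{1-\lambda}\le e^{\lambda^2}.
\]
Markov's inequality with $\lambda=a/(2\sqrt n)$ gives $\Pp_0(S_n>a)\le e^{-a^2/4}$ for $0<a\le\sqrt n$.

Put $a_n=2\sqrt{\log(1/\alpha_n)}$. Then $a_n\to\infty$ and $a_n=o(\sqrt{I_n})$. Since $I_n\le n$, we have $a_n\le\sqrt n$ for large $n$, and hence $c_{n,\alpha_n}\le n+a_n\sqrt n$. The type II error is thus at most $\Pp_1(S_n\le a_n)$, which tends to zero uniformly over $\cH_{1,n}$ by (a). The type I error is $\alpha_n\to0$. \qed

\end{document}
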